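\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{maintheorem}{Theorem}
\newtheorem{maindefinition}{Definition}
\newtheorem{maincorollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Conditional Mutual Information of Gibbs States under Finite-Range Unital Noise:\\ Distinct Quantum and Classical Temperature Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise can create long-range conditional mutual information (CMI) in a state that has none. Zhang and Gopalakrishnan ruled this out at high temperature for commuting Hamiltonians under a restricted class of single-site unital channels. We treat noise that couples different sites: a circuit of unital channels with bounded light cones, interleaved with arbitrary weak local channels and followed by arbitrary single-site channels. For every bounded-degree Hamiltonian, commuting or not, we prove that the CMI decays exponentially, provided the inverse temperature $\beta$ and the strength of the weak channels are small compared with the inverse number of overlapping light cones. We then find the dependence on the light-cone radius $r$, for finite-range Hamiltonians on $\mathbb Z^D$, $\beta\le1$, and no weak channels. The worst-case quantum Markov length is of order $r/\log(1/\beta r^D)$ when $\beta r^D$ is small, and at least exponential in $\beta r^D$ when it is large. For classical spins the Markov length stays $O(r)$ up to the much larger value $\beta\sim r^{-D/2}$, beyond which the CMI can be long-ranged if $D\ge2$. We leave open whether the quantum Markov length stays finite between the two scales.
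\end{abstract}

\maketitle

A local circuit cannot correlate sites whose light cones are disjoint, but it can correlate them conditionally on the region in between. The decay length of the conditional mutual information (CMI), called the Markov length, can therefore diverge in finite time. As long as it stays bounded, the noise can be undone quasi-locally \cite{SH}. Zhang and Gopalakrishnan \cite{ZG} proved that it is bounded for high-temperature Gibbs states of commuting Hamiltonians under single-site channels that are unital and preserve commutation, and for classical Gibbs states under any single-site noise. They conjectured that commutation and unitality are unnecessary.

Since then the noiseless problem has advanced considerably. The cluster expansion of the operator logarithm need not converge \cite{KK}, but other methods give exponential decay for partitions of the whole system, first at high temperature \cite{BLMT} and then at any temperature \cite{Global}. The closest work to ours is that of Kim, Yang and Lee \cite{KYL}, who prove exponential decay for arbitrary regions of non-commuting high-temperature Gibbs states. Their theorem involves no noise, although their method seems adaptable to single-site channels. Much less is known when the noise couples sites. Stability has been shown for classical and certain commuting models under restricted weak noise \cite{ZG2}. In contrast, arbitrarily weak local channels can give a pure product state an infinite Markov length \cite{NL,NZH}, and Newsom and Levin \cite{NL} ask whether the maximally mixed state and Gibbs states are stable.

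Here we prove exponential decay for non-commuting Hamiltonians at high temperature under multi-site unital noise, weak local noise and a final layer of arbitrary single-site noise. This answers the question of Ref.~\cite{NL} at high temperature, and the conjecture of Ref.~\cite{ZG} is the case without gates. We also determine how hot the state must be for a unital circuit with light cones of radius $r$ in $D$ dimensions to leave a Markov length $O(r)$ in the worst case. For quantum systems the condition is $\beta\lesssim r^{-D}$. For classical systems it is only $\beta\lesssim r^{-D/2}$. The first scale is optimal for every $D$, and the second for $D\ge2$.

\emph{Definitions}.---Let $\Lambda$ be a finite set of sites with finite-dimensional Hilbert spaces, and let $H=\sum_{a\in M}h_a$. Each $h_a$ is Hermitian, acts on a nonempty region $S_a\subseteq\Lambda$, and has operator norm $\norm{h_a}\le1$. Terms may be zero. The Gibbs state is $\rho\propto e^{-\beta H}$. For disjoint $A,B,C\subseteq\Lambda$, which need not cover $\Lambda$, the CMI is $I(A:C|B)=S(AB)+S(BC)-S(B)-S(ABC)$. Logarithms are natural.

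\begin{maindefinition}\label{def:noise}
The noise is $\mathcal E=\mathcal N\circ\mathcal G$, where $\mathcal N$ is a product of arbitrary single-site channels and $\mathcal G$ is a finite sequence of gates of two types.
\begin{enumerate}
\item A \emph{unital gate} is any channel on a set of sites that fixes the identity.
\item A \emph{weak gate} is any channel $\mathcal W$ on a region $S_a$, and is charged to the term $a$. The sum of $\norm{\mathcal W-\mathrm{id}}_{\rm cb}$ over the gates charged to one term is at most $\eta$.
\end{enumerate}
The \emph{light cone} of a set of sites is found by going through the unital gates in order and adding the support of each one that meets the current set. We write $X_a$ for the light cone of $S_a$, and $\Delta$ for an upper bound on the number of cones $X_b$ that meet any one $X_a$, itself included.
\end{maindefinition}

Here $\norm{\cdot}_{\rm cb}$ is the completely bounded norm induced by the operator norm. Weak gates do not enlarge light cones, so there may be arbitrarily many layers of them.

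To study the role of the light cone we fix integers $D,r_0,g\ge1$. We call $H$ a \emph{lattice Hamiltonian} if $\Lambda\subset\mathbb Z^D$, every region has $\ell^\infty$ diameter at most $r_0$, and every site lies in at most $g$ regions. The noise has \emph{range} $r\ge r_0$ if the light cone of each site stays within distance $r$ of that site. In this setting $c$ and $K$ denote positive constants that depend only on $D,r_0,g$. The \emph{Markov length} of a family of states is the infimum of the $\xi$ for which
\begin{equation}
\frac{I(A:C|B)}{\min(|A|,|C|)}\,e^{\dist(A,C)/\xi}
\end{equation}
is bounded over the family and over all $A,B,C$. Let $\xi_Q(\beta,r)$ be the Markov length of the family of all $\mathcal E[\rho]$ with a lattice Hamiltonian, range $r$ and $\eta=0$. Let $\xi_C(\beta,r)$ be its classical counterpart, with diagonal $H$, doubly stochastic gates, and single-site transition matrices.

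\emph{Finite Markov Length at High Temperature}.---Our first result holds on any interaction graph.

\begin{maintheorem}\label{thm:1}
(Informal) Let $H$ be any Hamiltonian as above and let $\mathcal E$ be as in Definition~\ref{def:noise}. If $(\beta+\eta)\Delta$ is below a universal constant, then the CMI of $\mathcal E[\rho]$ decays exponentially in the number of overlapping light cones needed to join $A$ to $C$. The prefactor is linear in the smaller boundary, and no constant depends on the local dimensions.
\end{maintheorem}

On a lattice $\Delta=O(r^D)$. By Trotterization the theorem also covers a short evolution under any bounded local Lindbladian, unital or not. With no gates, it improves the threshold of Ref.~\cite{ZG} from order $\Delta^{-2}$ to order $\Delta^{-1}$, though our numerical constant is worse. For a unitary circuit $U$ one could instead apply Ref.~\cite{KYL} to $UHU^\dagger$, but the threshold obtained that way is exponentially small in $r^D$.

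The proof, in Appendix~\ref{app:A}, never expands a logarithm. For each term $a$ we write the noisy state $\rho'=\mathcal E[\rho]$ as an exact mixture
\begin{equation}\label{eq:mix}
\rho'=\sum_{T\supseteq X_a}q_T\,\omega_T\otimes\rho'_{\Lambda\setminus T},
\end{equation}
in which large sets $T$ are exponentially unlikely. Thus the state is unchanged if we discard a random region and prepare it afresh. Convexity and data processing then bound the CMI by the probability that $T$ reaches $C$. Combining resampling with data processing is an idea of Ref.~\cite{KYL}, where classical labels are resampled given their neighbors. Absorbing small errors into a multiple of the identity follows the separability proof of Ref.~\cite{BLMT24}. Our decomposition works directly with operators on whole light cones, which avoids any cost exponential in their volume.

Classical systems tolerate much lower temperatures.

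\begin{maintheorem}\label{thm:2}
(Informal) Let $H$ be a classical lattice Hamiltonian. Apply a circuit of doubly stochastic gates of range $r$ and then arbitrary single-site transition matrices. If $\beta r^{D/2}\le c$, the CMI decays exponentially with Markov length $O(r)$.
\end{maintheorem}

The two scales have a simple origin. On a block of $V=r^D$ spins, $\beta H$ has typical fluctuations of size $\beta\sqrt V$ but extreme values of size $\beta V$. In Theorem~\ref{thm:2} the blocks may interact strongly on rare configurations, and conditioning can select those configurations. We therefore cannot bound every post-selected distribution, as Ref.~\cite{ZG} does. In Appendix~\ref{app:B} we run the circuit backwards and average over outcomes within a two-replica expansion, so that only a fixed number of moments of each block energy are needed.

\emph{Slow Decay and Long-range CMI at Lower Temperature}.---Neither scale can be improved, even for noninteracting spins.

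\begin{maintheorem}\label{thm:3}
(Informal) Let $H=-\sum_i\sigma^z_i$ on $\mathbb Z^D$, let $0<\beta\le1$, and allow gates on $O(r^D)$ spins.
(a) If $\beta r^D\ge K$, a unital quantum circuit of range $r$ produces a Markov length of at least $c\,r\,e^{c\beta r^D}$.
(b) If $D\ge2$ and $\beta^2r^D\ge K$, a doubly stochastic circuit of range $r$ produces $I(A:C|B)\ge1/3$ between two arbitrarily distant spins.
\end{maintheorem}

In part (a), one rare state of each block plays the role of a particle. The circuit makes this particle hop coherently, in a band whose lower edge is within $e^{-\Omega(\beta V)}$ of zero. A band that touches zero is the source of the instability in Refs.~\cite{NL,NZH}, which start from rank-deficient states. We reproduce it approximately with unital gates, inside a state whose few-spin marginals are close to maximally mixed. The resulting tail has an amplitude exponentially small in $V$, so the statement concerns the asymptotic rate of decay. Part (b) combines the principle behind algorithmic cooling, that about $\beta^{-2}$ hot spins yield one cold bit \cite{SV}, with a standard Peierls argument for decoding on a grid \cite{DKLP,AMMSS}. Both parts are proved in Appendix~\ref{app:C}, together with the following summary.

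\begin{maincorollary}\label{cor:main}
Let $0<\beta\le1$ and $r\ge\max(r_0,3)$.
\begin{enumerate}
\item If $\beta r^D\le c$, then $\xi_Q=\Theta\big(r/\log(1/\beta r^D)\big)$.
\item If $\beta r^D\ge K$, then $\xi_Q\ge c\,r\,e^{c\beta r^D}$.
\item If $\beta^2r^D\le c$, then $\xi_C\le5r$.
\item If $\beta^2r^D\ge K$ and $D\ge2$, then $\xi_C=\xi_Q=\infty$.
\end{enumerate}
\end{maincorollary}

In particular, take $\beta$ to be a small constant times $r^{-D/2}$. Every classical system in our class then has Markov length $O(r)$, while some quantum system has Markov length $\exp(\Omega(r^{D/2}))$.

\emph{Discussion}.---The hypotheses of Theorems~\ref{thm:1} and \ref{thm:2} pass to subcircuits. The Markov length is therefore bounded throughout the evolution, which is the assumption needed for the local reversal of Ref.~\cite{SH}. Some restriction on non-unital noise is necessary. If the spins could be reset before the multi-site gates act, the circuit of Theorem~\ref{thm:3}(b) would create long-range CMI at $\beta=0$ with constant range.

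Two questions remain. For $r^{-D}\ll\beta\ll r^{-D/2}$ we have shown that $\xi_Q$ is exponentially large, but not whether it is finite. Also, our upper bounds cover nearest-neighbor circuits of depth $r$, whereas our examples use gates as large as the light cone. We do not know whether nearest-neighbor circuits of depth $O(r)$ attain the same scales.

\onecolumngrid
\appendix

\section{Resampling Decomposition Under Multi-Site Noise}\label{app:A}

For $G\subseteq M$ write $X_G=\bigcup_{a\in G}X_a$. Two terms are \emph{adjacent}, $a\sim b$, if $X_a\cap X_b\ne\emptyset$; in particular $a\sim a$. Connectedness of a set of terms refers to this relation. Let $\partial A$ be the set of terms whose cones meet both $A$ and $\Lambda\setminus A$. Let $d_{AC}$ be the least size of a connected $G$ such that $X_G$ meets both $A$ and $C$, or $\infty$ if there is none.

\begin{theorem}\label{thm:A}
Let $\mathcal E$ be as in Definition~\ref{def:noise}, and suppose that $\theta=320(\beta+\eta)\Delta$ lies in $(0,1/2]$. Then for all disjoint $A,B,C\subseteq\Lambda$,
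\begin{equation}\label{eq:mainbound}
I_{\mathcal E[\rho]}(A:C|B)\le2\min(|\partial A|,|\partial C|)\,\theta^{\,d_{AC}-1}.
\end{equation}
\end{theorem}

\subsection{Preliminaries}

We use that unital channels, also when tensored with the identity map, do not increase the operator norm. We also use that the relative entropy $D(\cdot\|\cdot)$ is jointly convex, additive on tensor products and monotone under channels, and that $\omega\le s\omega'$ implies $D(\omega\|\omega')\le\log s$.

Put $\lambda=1/\theta\ge2$ and $\epsilon=e^{\beta+\eta}-1$. Since $\beta+\eta\le1/640$, we have $\epsilon\le1.002(\beta+\eta)$, and hence
\begin{equation}\label{eq:small}
16\lambda\epsilon\Delta\le1/19 .
\end{equation}
Let $Z=\mathcal G[e^{-\beta H}]$. Let $E_G$ be the completely depolarizing channel on $X_G$, and set $R_G=E_GZ$. We often write $b$ for $\{b\}$. Two properties of $E_G$ are used repeatedly. It is multiplicative on operators with disjoint supports, and $E_GY=E_{G\cup G'}Y$ whenever $Y$ acts trivially on $X_{G'}$.

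\subsection{Connected Clusters}

\begin{lemma}\label{lem:expand}
There are Hermitian operators $W_F$, $F\subseteq M$, with $Z=\sum_FW_F$ and $W_\emptyset=I$, such that $W_F$ is supported on $X_F$, $\norm{W_F}\le\epsilon^{|F|}$, and $W_{F\cup F'}=W_FW_{F'}$ whenever $X_F\cap X_{F'}=\emptyset$.
\end{lemma}

\begin{proof}
For $J\subseteq M$, define $Y_J$ like $Z$, but delete all terms outside $J$ and all weak gates charged to them. Put $W_F=\sum_{J\subseteq F}(-1)^{|F\setminus J|}Y_J$. M\"obius inversion gives $\sum_FW_F=Y_M=Z$, and unitality gives $Y_\emptyset=I$.

Suppose $X_J\cap X_{J'}=\emptyset$, and follow the construction of $Y_{J\cup J'}$ gate by gate. At each step the operator is a product of two factors, supported on the current cones of $J$ and of $J'$. This holds initially. A retained weak gate acts inside one of the two cones. A unital gate that meets neither cone does nothing. No unital gate meets both, since its support would then lie in $X_J\cap X_{J'}$. A unital gate that meets one cone acts on that factor alone, and its support joins that cone. Hence $Y_J$ is supported on $X_J$ and $Y_{J\cup J'}=Y_JY_{J'}$. The same two properties follow for $W_F$.

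Finally, expand the exponential into words in the $h_a$, and write the $k$th weak gate as $\mathrm{id}+(\mathcal W_k-\mathrm{id})$, with $\eta_k=\norm{\mathcal W_k-\mathrm{id}}_{\rm cb}$. Say that a contribution uses $a$ if it contains $h_a$ or a factor $\mathcal W_k-\mathrm{id}$ charged to $a$. The alternating sum keeps exactly the contributions whose set of used terms is $F$. A contribution with a word of length $n$ has norm at most $\beta^n/n!$ times the product of its $\eta_k$. Summing these bounds gives
\[
\norm{W_F}\le\prod_{a\in F}\Big(e^\beta\prod_{k\text{ charged to }a}(1+\eta_k)-1\Big)\le\epsilon^{|F|}.\qedhere
\]
\end{proof}

Let $Z_J$ be the sum of $W_F$ over all $F$ with $X_F\cap X_J=\emptyset$. It acts trivially on $X_J$, and $Z_\emptyset=Z$. Let $\mathcal C(b)$ be the family of nonempty $\gamma\subseteq M$ such that $\gamma\cup b$ is connected. Then
\begin{equation}\label{eq:rec}
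Z_J-Z_{J\cup b}=\sum_{\gamma\in\mathcal C(b):\ X_\gamma\cap X_J=\emptyset}W_\gamma\,Z_{J\cup b\cup\gamma}.
\end{equation}
Indeed, the left side sums over the $F$ for which $X_F$ avoids $X_J$ and meets $X_b$. Let $\gamma$ be the part of $F$ in the component of $b$ in $F\cup b$. Then $F\setminus\gamma$ is an arbitrary set of terms whose cones avoid $X_{J\cup b\cup\gamma}$.

The next lemma counts clusters with an extra weight, which will produce the boundary prefactor. Call $u:M\to[0,\infty)$ \emph{admissible} if $\sum_{b'\sim b}u(b')\le2\Delta\,u(b)$ for all $b$, and write $u(G)=\max_{b\in G}u(b)$. The constant function $1$ is admissible.

\begin{lemma}\label{lem:count}
If $u$ is admissible and $b\in G$, then $\sum_{\gamma\in\mathcal C(b)}(2\lambda\epsilon)^{|\gamma|}\,u(G\cup\gamma)\le u(G)/36$.
\end{lemma}

\begin{proof}
Consider rooted plane trees with $n\ge1$ edges, labelled by terms so that the root has label $b$ and neighboring vertices have adjacent labels. Every $\gamma\in\mathcal C(b)$ of size $n$ is the set of non-root labels of such a tree. To see this, take a spanning tree of $\gamma\cup b$, and attach one more leaf labelled $b$ to the root if $b\in\gamma$.

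There are at most $4^{n-1}$ trees, by the Catalan count, and each has at most $\Delta^n$ labellings. For a vertex at depth $k$, admissibility shows that the sum over labellings of $u$ at that vertex is at most $2^k\Delta^nu(b)$. The sum of $2^k$ over the non-root vertices is at most $2^{n+1}-2$. Using $u(G\cup\gamma)\le u(G)+\sum_{b'\in\gamma}u(b')$ and $u(b)\le u(G)$, we obtain
\[
\sum_{\gamma\in\mathcal C(b),\,|\gamma|=n}u(G\cup\gamma)\le4^{n-1}\Delta^n2^{n+1}u(G)=\tfrac12(8\Delta)^nu(G).
\]
By Eq.~\eqref{eq:small}, the sum in the lemma is at most $\frac12u(G)\sum_{n\ge1}19^{-n}=u(G)/36$.
\end{proof}

\subsection{A Positive Decomposition into Marginals}

\begin{lemma}\label{lem:decomp}
Fix $a\in M$. For each connected $G\ni a$ there are a number $p_G\ge0$ and an operator $\tau_G$ on $X_G$, with $p_GI\le\tau_G\le3p_GI$, such that
\begin{equation}\label{eq:decomp}
\Big(1+2\sum_Gp_G\Big)Z=R_a+\sum_G\tau_GR_G .
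\end{equation}
Moreover, every admissible $u$ satisfies
\begin{equation}\label{eq:tail}
\sum_Gp_G\,\lambda^{|G|}u(G)\le\tfrac29\,\lambda\,u(a).
\end{equation}
\end{lemma}

\begin{proof}
A \emph{piece} is a triple $(O,G,J)$, where $G\ni a$ is connected, $J\subseteq G$, and $O$ is Hermitian and supported on $X_G$. Its \emph{value} is $O\,E_GZ_J$ and its \emph{weight} is $\norm O\lambda^{|G|}2^{|J|}u(G)$. None of the choices below depends on $u$.

\emph{Step 1. For a piece of weight $w$, the operator $O(E_GZ_J-R_G)$ is the sum of the values of pieces of total weight at most $w/18$.}
List $J=\{b_1,\dots,b_k\}$ and let $J_j=\{b_1,\dots,b_j\}$. Telescoping Eq.~\eqref{eq:rec} and applying $E_G$ gives
\[
O(E_GZ_J-R_G)=-\sum_{j=1}^k\ \sum_{\gamma\in\mathcal C(b_j):\ X_\gamma\cap X_{J_{j-1}}=\emptyset}(O\,E_GW_\gamma)\;E_{G\cup\gamma}Z_{J_j\cup\gamma}.
\]
The operator $E_GW_\gamma$ is supported on $X_\gamma\setminus X_G$, so $O\,E_GW_\gamma$ is Hermitian. The set $G\cup\gamma$ is connected because $b_j\in G$. Each summand is therefore the value of a piece $(-O\,E_GW_\gamma,\,G\cup\gamma,\,J_j\cup\gamma)$, of weight at most $\norm O\lambda^{|G|}2^j(2\lambda\epsilon)^{|\gamma|}u(G\cup\gamma)$. Lemma~\ref{lem:count} and $\sum_{j\le k}2^j\le2^{k+1}$ give the claim.

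\emph{Step 2. For connected $G\ni a$, the operator $Z-R_G$ is the sum of the values of pieces of total weight at most $\frac19u(G)\sum_{j=1}^{|G|}\lambda^j\le\frac29\lambda^{|G|}u(G)$.}
List $G=\{b_1,\dots,b_n\}$ so that $b_1=a$ and every $G_j=\{b_1,\dots,b_j\}$ is connected. The map $E_{G_{j-1}}-E_{G_j}$ annihilates $Z_{b_j}$, which acts trivially on $X_{b_j}$. Equation~\eqref{eq:rec} with $J=\emptyset$ therefore gives
\[
Z-R_G=\sum_{j=1}^n(E_{G_{j-1}}-E_{G_j})(Z-Z_{b_j})=\sum_{j=1}^n\sum_{\gamma\in\mathcal C(b_j)}\big[(E_{G_{j-1}}-E_{G_j})W_\gamma\big]\,E_{G_j\cup\gamma}Z_{b_j\cup\gamma}.
\]
Each summand is the value of a piece with sets $G_j\cup\gamma$ and $b_j\cup\gamma$, of weight at most $4\lambda^j(2\lambda\epsilon)^{|\gamma|}u(G_j\cup\gamma)$. Lemma~\ref{lem:count} gives the claim.

\emph{Step 3. Iteration.} The value of any piece can be rewritten as
\begin{equation}\label{eq:rule}
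O\,E_GZ_J=\big(2\norm OI+O\big)R_G-2\norm OZ+\Big[O(E_GZ_J-R_G)+2\norm O(Z-R_G)\Big].
\end{equation}
By Steps 1 and 2, the bracket consists of pieces whose total weight is at most $\frac1{18}+\frac49=\frac12$ times the original weight.

Start from $Z=R_a+(Z-R_a)$. By Step 2, the second summand consists of pieces of total weight at most $\lambda u(a)/9$. Apply Eq.~\eqref{eq:rule} to each of them, then to each piece in the resulting brackets, and so on. All generations together have weight at most $\frac29\lambda u(a)$. For $u=1$ the weight dominates $\norm O$, and there are only finitely many operators $E_GZ_J$. Hence the remainder tends to zero and all series converge absolutely.

Let $p_G$ and $\tau_G$ be the sums of $\norm O$ and of $2\norm OI+O$, respectively, over all pieces of all generations whose first set is $G$. Moving the multiples of $Z$ to the left gives Eq.~\eqref{eq:decomp}, and the bound on the total weight gives Eq.~\eqref{eq:tail}.
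\end{proof}

\subsection{From Resampling to CMI}

\begin{lemma}\label{lem:entropy}
Let $A',B',C$ be disjoint with $A'\subseteq X_a$, and let $p_G$ be as in Lemma~\ref{lem:decomp}. Then
\[
I_{\mathcal E[\rho]}(A':C|B')\le3\log3\sum_{G:\ X_G\cap C\ne\emptyset}p_G .
\]
\end{lemma}

\begin{proof}
Let $\rho'=\mathcal E[\rho]$, and let $\pi$ be the product state obtained by applying $\mathcal N$ to the maximally mixed state. Define
\[
f(\omega)=D(\omega_{A'B'C}\,\|\,\omega_{A'B'}\otimes\pi_C),\qquad f_0=D(\rho'_{B'C}\,\|\,\rho'_{B'}\otimes\pi_C).
\]
The function $f$ is convex, and it is finite on outputs of $\mathcal N$. Expanding the relative entropies shows that $I(A':C|B')=f(\rho')-f_0$.

Normalize Eq.~\eqref{eq:decomp} and apply $\mathcal N$. This writes $\rho'$ as a mixture of the state $\pi_{X_a}\otimes\rho'_{\Lambda\setminus X_a}$ and the states $\mathcal N[\hat\tau_G]\otimes\rho'_{\Lambda\setminus X_G}$, where $\hat\tau_G=\tau_G/\Tr\tau_G$ and terms with $p_G=0$ are omitted. Since $\Tr(\tau_GR_G)\le3p_G\Tr Z$, the state labelled $G$ has probability at most $3p_G$.

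Each of these states is a product across a set $T\supseteq A'$ and its complement, so $f$ splits into two contributions. The complement contributes
\[
D\big(\rho'_{(B'C)\setminus T}\,\|\,\rho'_{B'\setminus T}\otimes\pi_{C\setminus T}\big)\le f_0
\]
by data processing. The set $T$ contributes zero for the first state, and also whenever $T\cap C=\emptyset$. Otherwise, by data processing, it contributes at most $D(\hat\tau_G\|\hat\tau'_G)$, where $\hat\tau'_G$ is $\hat\tau_G$ completely depolarized on $T\cap C$. The bounds $p_GI\le\tau_G\le3p_GI$ give $\hat\tau_G\le3\hat\tau'_G$, so this is at most $\log3$. Convexity of $f$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1} (formally Theorem \ref{thm:A})}

\begin{proof}
Define
\[
u(b)=\sum_{n\ge0}(2\Delta)^{-n}\,\#\{(b_0,\dots,b_n):\ b=b_0\sim b_1\sim\dots\sim b_n\in\partial A\}.
\]
Splitting off the first step shows that $u$ is admissible. Also $u\ge1$ on $\partial A$, and counting walks from their endpoint gives $\sum_bu(b)\le2|\partial A|$.

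Sites outside $X_M$ are in a product state with the rest, so those in $A$ can be dropped. Partition the remainder of $A$ into sets $A_a\subseteq X_a$, with at most one set for each term whose cone meets $A$, and order these sets. The chain rule gives $I(A:C|B)=\sum_aI(A_a:C|B\cup A_{<a})$.

Suppose that $X_a$ meets $A$, that $G\ni a$ is connected, and that $X_G$ meets $C$. Then $|G|\ge d_{AC}$. Moreover $G$ contains a term of $\partial A$, since otherwise connectedness would force $X_G\subseteq A$. Thus $\lambda^{|G|}u(G)\ge\lambda^{d_{AC}}$. Lemma~\ref{lem:entropy} and Eq.~\eqref{eq:tail} give
\[
I(A_a:C|B\cup A_{<a})\le\tfrac23\log3\cdot\lambda^{1-d_{AC}}u(a)\le\theta^{\,d_{AC}-1}u(a).
\]
Summing over $a$ gives the bound with $|\partial A|$. The CMI is symmetric in $A$ and $C$, so the bound with $|\partial C|$ holds too.
\end{proof}

\begin{corollary}
Let $\mathcal L=\sum_a\mathcal L_a$, where $\mathcal L_a$ is a Lindbladian on $S_a$ with $\norm{\mathcal L_a}_{\rm cb}\le1$, and set $X_a=S_a$. If $0<\theta=320(\beta+t)\Delta<1/2$, then Eq.~\eqref{eq:mainbound} holds for $\mathcal E=\mathcal N\circ e^{t\mathcal L}$.
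\end{corollary}

\begin{proof}
The Trotter product $(\prod_ae^{t\mathcal L_a/n})^n$ consists of weak gates with $\eta=n(e^{t/n}-1)$, which tends to $t$. On a finite system the CMI is continuous in the state.
\end{proof}

\section{Finite Markov Length Under Doubly Stochastic Circuits}\label{app:B}

\begin{theorem}\label{thm:B}
There is a constant $K=K(D,r_0,g)$ with the following property. Let $H$ be a classical lattice Hamiltonian on any finite alphabets. Apply to its Gibbs distribution a circuit of doubly stochastic gates of range $r\ge r_0$, followed by arbitrary single-site transition matrices. If $\theta=K\beta r^{D/2}\le1$, then for all disjoint $A,B,C$,
\[
I(A:C|B)\le\min(|A|,|C|)\,\theta^{\dist(A,C)/5r}.
\]
\end{theorem}

Put $\kappa=\beta r^{D/2}$. We take $K\ge1$, so we may assume $0<\kappa\le1$. The constants $K_1,K_2,\dots$ depend only on $D,r_0,g$.

\subsection{Reversing the Circuit}

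Let $x$ be the input, $z$ the configuration after the circuit, and $y$ the final output. Let $P_0$ be their law when $x$ is uniform. The gates are doubly stochastic, so under $P_0$ the configuration is uniform after each gate. We may therefore generate the process backwards: draw $z$ uniformly and apply the transposed gates in reverse order.

Realize each transposed gate as a deterministic function of its input and an independent random seed. Attach the seed to one site in the support of the gate, and let $\omega_i$ consist of $z_i$, $y_i$ and the seeds attached to $i$. Under $P_0$ the $\omega_i$ are independent. The input $x_i$ depends only on the $\omega_{i'}$ in the light cone of $i$, and so only on those within distance $r$.

Subtract from each $h_a$ its uniform average, so that it has mean zero and oscillation at most $2$. Put $\Phi=\beta H(x)$ and $P\propto e^{-\Phi}P_0$. Under $P$ the input has the Gibbs distribution and $y$ is the noisy output. We write $\Ex$ and $\Ex_0$ for expectations under $P$ and $P_0$.

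Tile $\mathbb Z^D$ by cubes of side $r$, labelled by $j$, and assign each term to a cube that meets its region. This gives $\Phi=\sum_j\Phi_j$, with at most $gr^D$ terms in each $\Phi_j$. Let $Q_j$ be the set of sites within distance $2r$ of cube $j$. It has diameter less than $5r$, and $\Phi_j$ is a function of $\omega$ on $Q_j$. Call $j$ and $k$ adjacent if $Q_j\cap Q_k\ne\emptyset$. Each cube is adjacent to at most $\Gamma=9^D$ cubes, itself included. For a set $J$ of cubes write $\Phi_J=\sum_{j\in J}\Phi_j$ and $Q_J=\bigcup_{j\in J}Q_j$.

\subsection{Moment Bounds}

\begin{lemma}\label{lem:mom}
For every set $J$ of cubes:
\begin{enumerate}
\item[(i)] $\Ex_0e^{s\Phi_J}\le\exp(K_1s^2\kappa^2|J|)$ for all real $s$.
\item[(ii)] If $F\ge0$ is a function of $x_{Q_J}$ or of $y_{Q_J}$, then $\Ex F\le\exp(K_1\kappa^2|J|)\,(\Ex_0F^2)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use H\"older's inequality over color classes, as in Ref.~\cite{Janson}. The terms can be colored with $\chi=g(r_0+1)^D$ colors so that regions of equal color are disjoint. Let $\Psi$ be a sum of $n$ mean-zero functions of absolute value at most $2$, on the regions of $n$ distinct terms. Under the uniform measure, the summands of one color are independent. H\"older's inequality over the colors and Hoeffding's lemma give
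\begin{equation}\label{eq:hoeff}
\Ex_0e^{s\Psi}\le e^{2\chi s^2n}.
\end{equation}
Taking $n\le gr^D|J|$ proves (i).

For (ii), let $U$ be the set of sites within distance $r$ of $Q_J$, so that $|U|\le(7r)^D|J|$. The function $\bar F=\Ex_0[F|x]=\Ex[F|x]$ depends only on $x_U$, because the circuit has range $r$. Fix $x$ outside $U$. Let $H_U$ be the sum of the at most $g|U|$ terms that meet $U$, each recentered to have mean zero in $x_U$. Under $P$, the conditional density of $x_U$ with respect to the uniform measure is $e^{-\beta H_U}/\Ex_0e^{-\beta H_U}$. The denominator is at least $1$ by Jensen's inequality. By Eq.~\eqref{eq:hoeff}, the density has $L^2$ norm at most $\exp(4\chi g\beta^2|U|)$. Now apply Cauchy--Schwarz, use $\Ex_0\bar F^2\le\Ex_0F^2$, and average over $x$ outside $U$.
\end{proof}

\subsection{Two-Replica Expansion}

Fix a site $i$ and disjoint sets $B,C$ that do not contain it. For $S\subseteq\Lambda$ let $L_S=\Ex_0[e^{-\Phi}|y_S]$. The law of $y_S$ under $P$ is proportional to $L_SP_0(y_S)$, with a constant independent of $S$, and $P_0(y_S)$ is a product. Hence
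\begin{equation}\label{eq:chi}
I(i:C|B)=\Ex\log\frac{L_{iBC}L_B}{L_{iB}L_{BC}}\le\Ex\,\frac{L_{iBC}L_B-L_{iB}L_{BC}}{L_{iB}L_{BC}} .
\end{equation}
For fixed $y$, define two laws for a pair of replicas $(\omega,\omega')$:
\[
\mu=P_0(\cdot|y_{iBC})\otimes P_0(\cdot|y_B),\qquad\nu=P_0(\cdot|y_{BC})\otimes P_0(\cdot|y_{iB}).
\]
Both are products over sites, and they agree at every site except $i$. On the sites outside $C$, exchanging the replicas turns $\mu$ into $\nu$. Put $f_j=e^{-\Phi_j(\omega)-\Phi_j(\omega')}-1$ and $f_\gamma=\prod_{j\in\gamma}f_j$. Let $\gamma^+$ be the set of cubes adjacent to a cube of $\gamma$.

\begin{lemma}\label{lem:replica}
With the sum running over connected sets $\gamma$ of cubes such that $Q_\gamma$ contains $i$ and meets $C$,
\[
I(i:C|B)\le\sum_\gamma\big\|\mu[f_\gamma]-\nu[f_\gamma]\big\|_{L^2(P)}\,\big\|e^{\Phi_{\gamma^+}}\big\|_{L^4(P)}^2 .
\]
\end{lemma}

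\begin{proof}
The numerator in Eq.~\eqref{eq:chi} is $(\mu-\nu)[\prod_j(1+f_j)]=\sum_J(\mu-\nu)[f_J]$. Terms with $i\notin Q_J$ vanish. The cubes with $i\in Q_j$ are mutually adjacent, so every other $J$ has a unique component $\gamma$ with $i\in Q_\gamma$. The rest of $J$ is an arbitrary set of cubes outside $\gamma^+$, and its variables are independent of those on $Q_\gamma$. The numerator is therefore
\[
\sum_{\gamma\text{ connected},\ i\in Q_\gamma}\big(\mu[f_\gamma]-\nu[f_\gamma]\big)\,\nu\Big[\prod_{j\notin\gamma^+}(1+f_j)\Big].
\]
If $Q_\gamma$ avoids $C$, the first factor vanishes, because $f_\gamma$ is symmetric in the replicas. By Bayes' rule, the second factor equals
\[
L_{BC}\,\Ex[e^{\Phi_{\gamma^+}}|y_{BC}]\cdot L_{iB}\,\Ex[e^{\Phi_{\gamma^+}}|y_{iB}] .
\]
The denominator in Eq.~\eqref{eq:chi} thus cancels exactly. H\"older's inequality with exponents $2,4,4$ finishes the proof, since conditional expectations do not increase the $L^4$ norm.
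\end{proof}

\subsection{Proof of Theorem \ref{thm:2} (formally Theorem \ref{thm:B})}

\begin{proof}
Since $|\gamma^+|\le\Gamma|\gamma|$ and $\kappa\le1$, the two parts of Lemma~\ref{lem:mom} give $\|e^{\Phi_{\gamma^+}}\|_{L^4(P)}\le K_2^{|\gamma|}$.

Next, $\mu[f_\gamma]$ is a function of $y_{Q_\gamma}$. Let $\bar\mu$ be the average of $\mu$ over $y\sim P_0$. It is a product over sites, and under it each replica has law $P_0$. Color the cubes with $\Gamma$ colors so that the sets $Q_j$ of one color are disjoint. Lemma~\ref{lem:mom}(ii), Jensen's inequality and H\"older's inequality over the colors give
\[
\|\mu[f_\gamma]\|_{L^2(P)}\le e^{K_1|\gamma|/2}\,\|f_\gamma\|_{L^4(\bar\mu)}\le e^{K_1|\gamma|/2}\prod_{j\in\gamma}\|f_j\|_{L^{4\Gamma}(\bar\mu)} .
\]
Let $\Psi=\Phi_j(\omega)+\Phi_j(\omega')$. Cauchy--Schwarz and Lemma~\ref{lem:mom}(i) give $\bar\mu[e^{s\Psi/\kappa}]\le e^{4K_1s^2}$ for all real $s$. Also $|f_j|\le|\Psi|e^{|\Psi|}\le\kappa\,e^{2|\Psi|/\kappa}$. Hence $\|f_j\|_{L^{4\Gamma}(\bar\mu)}\le K_3\kappa$. The same estimates hold for $\nu$.

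Each summand in Lemma~\ref{lem:replica} is therefore at most $(K_4\kappa)^{|\gamma|}$. Counting plane trees as in Lemma~\ref{lem:count}, there are at most $(4\Gamma)^n$ connected sets $\gamma$ of size $n$ with $i\in Q_\gamma$. Such a set reaches $C$ only if $n\ge\dist(i,C)/5r$. With $K=\max(1,8\Gamma K_4)$ we obtain
\[
I(i:C|B)\le\sum_{n\ge\dist(i,C)/5r}(\theta/2)^n\le\theta^{\dist(i,C)/5r}.
\]
This holds for every $B$. The chain rule over the sites of the smaller of $A$ and $C$ completes the proof.
\end{proof}

\section{Lower Bounds on the Markov Length}\label{app:C}

Throughout this appendix $H=-\sum_i\sigma_i^z$ on qubits. A \emph{block} is a cube of side $\ell$ in $\mathbb Z^D$. It has $V=\ell^D$ qubits and Hilbert-space dimension $N=2^V$. Neither construction uses weak gates or the final layer $\mathcal N$.

\begin{theorem}\label{thm:C}
(a) Let $D,\ell\ge1$ and $0<\beta\le1$. There is a family of unital circuits of range $3\ell$ whose outputs have Markov length
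\begin{equation}\label{eq:lower}
\xi\ge\begin{cases}\ell/\log(8/\beta V),&\beta V\le1,\\[2pt] (\ell/4)\,e^{\beta V/2},&\beta V\ge1.\end{cases}
\end{equation}
(b) Let $D\ge2$, let $\ell$ be odd, and suppose $V\tanh^2\beta\ge17$. There are doubly stochastic circuits of range $12\ell$ whose outputs have $I(A:C|B)\ge1/3$ for single spins $A,C$ at arbitrarily large distance.
\end{theorem}

\subsection{Preliminaries}

We use Uhlmann's theorem \cite{NV}: if the spectrum of a state $\omega$ majorizes that of $\omega'$, then some mixture of unitary conjugations maps $\omega$ to $\omega'$. Such a mixture is a unital channel. Put $t=1-e^{-\beta V}$.

\begin{lemma}\label{lem:major}
Let $J$ be a Hermitian operator on two blocks whose nonzero eigenvalues are $+1$ and $-1$, each with multiplicity $k\le N$. Then a unital channel maps the Gibbs state of the two blocks to $N^{-2}(I+tJ)$.
\end{lemma}

\begin{proof}
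Let $m=\tanh\beta$. The $N$ configurations in which the first block is all up have average probability $(1+m)^VN^{-2}$. Those in which it is all down have average probability $(1-m)^VN^{-2}$. Since $1-m\le e^{-\beta}$, we have $(1-m)^V\le1-t$ and $(1+m)^V\ge2-(1-m)^V\ge1+t$. So the $k$ largest Gibbs eigenvalues sum to at least $k(1+t)N^{-2}$, and the $k$ smallest sum to at most $k(1-t)N^{-2}$.

The partial sums of the decreasingly ordered Gibbs eigenvalues are concave in the number of summands. Those of the target are piecewise linear, with corners at $k$ and $N^2-k$. The former dominate the latter at the corners and at both ends, and hence everywhere.
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}(a) (formally Theorem \ref{thm:C}(a))}

\begin{proof}
\emph{The circuit.} Place $2n+2$ blocks in a row, in the order $A,L_1,R_1,\dots,L_n,R_n,C$, with $n\ge2$. Let $B$ be the union of the $2n$ middle blocks. Then $\dist(A,C)=2n\ell+1$. Split the Hilbert space of each middle block as $\mathbb C\ket*\oplus\mathcal K$, and call $\ket*$ a particle. Let $v$ run over an orthonormal basis of $\mathcal K$.

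The first layer uses Lemma~\ref{lem:major} to prepare $N^{-2}(I+tJ)$ on each of the following disjoint pairs of blocks:
\[
\sigma^z_A\otimes\kb**\ \text{ on }(A,L_1),\qquad\sum_v\big(\kb{*,v}{v,*}+\text{h.c.}\big)\ \text{ on }(R_k,L_{k+1}),\qquad\kb**\otimes\sigma^z_C\ \text{ on }(R_n,C).
\]
The displayed operators are the choices of $J$, and $\sigma^z_A$, $\sigma^z_C$ each act on one chosen qubit of the end block. The multiplicities are $N/2$ at the ends and $N-1$ in the middle, so the lemma applies.

The second layer applies the unital channel $Y\mapsto Q_kYQ_k+(I-Q_k)Y(I-Q_k)$ to each pair $(L_k,R_k)$. Here $Q_k$ projects onto the span of the vectors $\ket{*,v}-\ket{v,*}$. The circuit has range at most $3\ell$.

\emph{Reduction to one particle.} The unchosen qubits of $A$ and $C$ end up maximally mixed and independent of the rest. Without them, the output is
\[
\tfrac14\sum_{\mu,\nu=\pm1}\kb\mu\mu\otimes\omega_{\mu\nu}\otimes\kb\nu\nu
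\]
for some positive operators $\omega_{\mu\nu}$ on $B$. Let an index $0$ denote the average over that sign, and let $f(x)=x\log x$. For any family of positive operators define
\[
\mathcal I[\omega]=\tfrac14\sum_{\mu,\nu=\pm1}\Tr\big[f(\omega_{\mu\nu})-f(\omega_{\mu0})-f(\omega_{0\nu})+f(\omega_{00})\big].
\]
This is $\Tr\omega_{00}$ times the CMI of the corresponding normalized state. It is therefore nonnegative, by strong subadditivity, and homogeneous of degree one. It is also additive over direct sums. For our output, $\mathcal I[\omega]=I(A:C|B)$.

Let $\Pi$ project onto the states of $B$ that have exactly one particle and are annihilated by every $Q_k$. Both layers conserve the particle number, and the second makes the state commute with each $Q_k$. Thus $\Pi$ commutes with every $\omega_{\mu\nu}$, and $I(A:C|B)\ge\mathcal I[\Pi\omega\Pi]$.

Describe a one-particle state by the position of the particle and by the states of the other $2n-1$ blocks, listed from left to right. This is the factorization familiar from the strongly repulsive Hubbard chain \cite{OS}. Exchanging the particle with a neighboring block leaves the list unchanged. Also, a product of two different operators $J$ vanishes on one-particle states. After the first layer, the one-particle part of the operator labelled $\mu\nu$ is therefore
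\[
N^{-2n}\Big[I+t\sum_{k<n}\big(\kb{R_k}{L_{k+1}}+\text{h.c.}\big)+t\mu\kb{L_1}{L_1}+t\nu\kb{R_n}{R_n}\Big]\otimes I_{\mathcal K}^{\otimes(2n-1)} .
\]
The projector $\Pi$ keeps the position states $\ket k=(\ket{L_k}+\ket{R_k})/\sqrt2$, and the second layer does not alter this diagonal block. Hence $\Pi\omega_{\mu\nu}\Pi=N^{-2n}\,T_{\mu\nu}\otimes I_{\mathcal K}^{\otimes(2n-1)}$, where
\[
T_{\mu\nu}=I+\frac t2\Big[\sum_{k<n}\big(\kb k{k+1}+\text{h.c.}\big)+\mu\kb11+\nu\kb nn\Big].
\]
Since $\dim\mathcal K=N-1$, we obtain
\begin{equation}\label{eq:sector}
I(A:C|B)\ge N^{-1}(1-1/N)^{2n}\,\mathcal I[T].
\end{equation}

\emph{Evaluating $\mathcal I[T]$.} The eigenvectors of $T_{\mu\nu}$ are standing waves $\psi$ with boundary conditions $\psi_0=\mu\psi_1$ and $\psi_{n+1}=\nu\psi_n$. The eigenvalues are $1+t\cos q$, with the following wave numbers for $j=1,\dots,n$:
\[
\begin{array}{c|cccccc}
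(\mu,\nu)&(+,+)&(-,-)&(+,-),(-,+)&(+,0),(0,+)&(-,0),(0,-)&(0,0)\\\hline
q/\pi&\frac{j-1}n&\frac jn&\frac{2j-1}{2n}&\frac{2j-1}{2n+1}&\frac{2j}{2n+1}&\frac j{n+1}
\end{array}
\]
Let $\varphi(q)=f(1+t\cos q)$, with Fourier coefficients $\hat\varphi_j=\hat\varphi_{-j}$. Put
\[
F(p)=\sum_{j=0}^{p-1}\varphi(2\pi j/p)=p\sum_{l\in\mathbb Z}\hat\varphi_{pl}.
\]
We have $F(2p)=\varphi(0)+\varphi(\pi)+2\sum_{j=1}^{p-1}\varphi(\pi j/p)$, so the table gives
\[
\mathcal I[T]=\tfrac14F(4n)-\tfrac12F(4n+2)+\tfrac12F(2n+2).
\]
The coefficient of $\hat\varphi_0$ in this expression is $n-(2n+1)+(n+1)=0$.

Define $\zeta\in(0,1)$ by $t=2\zeta/(1+\zeta^2)$. Then $1+t\cos q=|1+\zeta e^{iq}|^2/(1+\zeta^2)$, whose logarithm has Fourier coefficients $-(-\zeta)^j/j$ for $j\ge1$. Multiplying by $1+t\cos q$ gives
\[
\hat\varphi_j=\frac{(-\zeta)^j}{1+\zeta^2}\Big[\frac1{j(j-1)}-\frac{\zeta^2}{j(j+1)}\Big]\qquad(j\ge2).
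\]
So $\zeta^j/j^3\le\hat\varphi_j\le\zeta^j$ for even $j\ge2$. As $n\to\infty$ at fixed $\zeta$,
\[
\mathcal I[T]=(2n+2)\hat\varphi_{2n+2}+O(n\zeta^{4n})\ge\frac{\zeta^{2n+2}}{(2n+2)^2}-O(n\zeta^{4n}).
\]
Now $\log(1/\zeta)=\operatorname{arccosh}(1/t)$, and $|A|=|C|=V$ does not depend on $n$. Equation~\eqref{eq:sector} therefore implies
\[
\ell/\xi\le\operatorname{arccosh}(1/t)-\log(1-1/N).
\]
If $\beta V\le1$, then $t\ge\beta V/2$, and the right side is at most $\log(2/t)+\log2\le\log(8/\beta V)$. If $\beta V\ge1$, then $t\ge1/2$, and the first term is at most $\sqrt{2(1-t)/t}\le2e^{-\beta V/2}$. The second term is at most $2^{1-V}\le2e^{-\beta V/2}$, because $\beta\le1$. This proves Eq.~\eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}(b) (formally Theorem \ref{thm:C}(b))}

\begin{proof}
Embed an $L\times L$ square grid in a coordinate plane, with spacing $2\ell$. Put one spin $s_v=\pm1$ at each vertex, and center one block at the midpoint of each edge. First replace each $s_v$ by a uniformly random sign. Then, for each edge $e=vw$, multiply all the spins in its block by $s_vs_w$. These gates are doubly stochastic. The edge gates have diameter at most $3\ell$ and fit into four layers, so the range is at most $12\ell$. Let $A$ and $C$ be the spins at the two bottom corners, and let $B$ be the union of the blocks.

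The majority sign of block $e$ in the output is $s_vs_wm_e$, where $m_e$ is its majority sign in the input. The $m_e$ are independent of each other and of $s$. By Hoeffding's inequality,
\[
\delta=\Pr(m_e=-1)\le e^{-V\tanh^2(\beta)/2}\le1/3600 .
\]
From $B$, choose signs $\hat s$ that maximize the number of edges on which $\hat s_v\hat s_w$ equals the observed majority.

Suppose $\hat s_A\hat s_C\ne s_As_C$. The edges with $\hat s_v\hat s_w\ne s_vs_w$ then separate $A$ from $C$, so they contain a minimal cut that does so. Flipping $\hat s$ on one side of this cut changes only the edges of the cut. By optimality, $\hat s$ agrees with the observation on at least half of these edges, and there $m_e=-1$. For a given cut with $n$ edges, this has probability at most $2^n\delta^{n/2}\le30^{-n}$.

A minimal cut is a simple cycle in the dual graph. Ours crosses the bottom row an odd number of times and visits the outer face once. It is therefore a self-avoiding dual path from the bottom side to one of the other three sides. If it has $n$ edges, its first edge is among the $n$ nearest to one of the bottom corners. There are thus at most $2n\,3^{n-1}$ such cuts, and
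\[
\Pr(\hat s_A\hat s_C\ne s_As_C)\le\sum_{n\ge1}2n\,3^{n-1}30^{-n}<\tfrac1{10}.
\]
Fano's inequality bounds $S(C|AB)$ by the binary entropy of $1/10$, which is less than $0.33$. Flipping all the $s_v$ leaves $B$ unchanged, so $S(C|B)=\log2$. Hence $I(A:C|B)\ge\log2-0.33>1/3$ for every $L$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}

\begin{proof}
For a lattice Hamiltonian and noise of range $r\ge r_0$, each cone $X_a$ has diameter at most $3r$. We may take $\Delta=g(7r)^D$, and we have $|\partial A|\le g(3r)^D|A|$ and $d_{AC}\ge\dist(A,C)/3r$. Theorem~\ref{thm:A} gives $\xi_Q\le3r/\log(1/\theta)$ with $\theta=320g(7r)^D\beta$, whenever $\theta\le1/2$. This is the upper bound in item 1.

The lower bounds in items 1 and 2 follow from Theorem~\ref{thm:C}(a) with $\ell=\lfloor r/3\rfloor\ge r/5$. Item 3 is Theorem~\ref{thm:B} with $\theta\le1/e$.

For item 4, let $\ell$ be the largest odd integer not exceeding $r/12$. Since $\tanh\beta\ge\beta/2$ for $\beta\le1$, Theorem~\ref{thm:C}(b) applies once $\beta^2r^D$ is large enough. A doubly stochastic gate acts on diagonal states as a unital channel, so the same example gives $\xi_Q=\infty$.
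\end{proof}

\end{document}
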